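# How Deep Can a Dead End Be? The Sharp Look-Ahead Horizon for Viability in Time-Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Future-aware safe active learning accepts an input when it can certify a safe rollout of $m$ steps. Such a rollout may still lead to an unavoidable violation later. We ask how large $m$ must be before $m$ steps of safety with margin $\epsilon$ imply that the system can stay safe forever. For nonlinear autoregressive systems with fading memory, $n$ stored lags, and $C^s$ dynamics and safety function, we show that the worst-case horizon is $\epsilon^{-\alpha+o(1)}$, where
$$\alpha=n-\Big(1-\frac1n\Big)\Big(1-\frac1{\min\{s,2\}}\Big).$$
Smoothness therefore shortens the horizon, but the exponent stops improving at two derivatives. For the squared-exponential kernel it equals $n-\frac12+\frac1{2n}$. The upper bound concentrates the margin of a long rollout on a few steps. The lower bound uses a polynomial safety function of bounded degree to enforce a counter that cannot run backward.

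## 1 Introduction

An input that is safe now can leave a system with no safe future. Park et al. [1] formalize this for nonlinear autoregressive exogenous (NARX) models through $m$-step dead ends. Their algorithm, FA-SAL, excludes these by certifying an $m$-step rollout under a Gaussian process model. They recommend choosing $m$ to cover the timescale of the hazard, and leave that timescale to the user.

The window length does not bound this timescale. Suppose that inputs lie in $[-1,1]$ and that safety requires $u_t-u_{t-1}-\epsilon\ge0$. Every trajectory eventually fails, yet a ramp keeps margin $\epsilon$ for about $1/\epsilon$ steps. The horizon must therefore depend on the margin.

With fading memory, a covering argument gives a first bound. A rollout of length $\tilde O(\epsilon^{-n})$ nearly repeats one of its histories, and the inputs between the two visits can be replayed forever. This uses only Lipschitz continuity, whereas Gaussian process methods assume much smoother functions. We determine how much that smoothness helps. Our contributions are the following.

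- We prove that a horizon of $O(\epsilon^{-\alpha}\log^2(1/\epsilon))$ suffices (Theorem 1). This improves the covering exponent for every $s>1$.
- We prove that $\alpha$ is optimal for every $s\ge1$ (Theorem 2). For $s\ge2$, the hard instances have linear dynamics and polynomial safety functions of bounded degree.
- We obtain the exact exponent for squared-exponential and smooth Matérn kernels (Corollary 1), the worst-case convergence rate of finite-horizon safety values (Corollary 2), and an infinite-horizon guarantee for the FA-SAL certificate (Corollary 3).

## 2 Related Work

Safe active learning for time series [1, 2] certifies rollouts of a prescribed length. In safe reinforcement learning, Thomas et al. [3] assume that every irrecoverable state fails within a bounded horizon. Theiler and Kantaros [4] show that contractive safety values cannot soundly certify a positive margin on all systems, and identify that assumption as one remedy. We derive such a horizon from regularity and a margin. Finite-horizon viable sets are known to converge to the viability kernel [5, 6]. Finite determination and horizon bounds are available for stable linear systems [7] and under cost-controllability conditions [8]. For our class, we know of no earlier upper bound beyond the covering argument, and of no matching lower bound.

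Our lower bound is closest in spirit to work on computation by imprecise dynamical systems [9, 10], which relates precision $\epsilon$ to about $\log(1/\epsilon)$ bits of memory. We need the exact exponent, with only one inequality available per step. The construction uses Minsky's counter machines [11], Shepard's interpolation weights [12], and the idea of borrowing an occupied register from catalytic computation [13]. The recursion behind Lemma 6 was inspired by lower bounds for parametric shortest paths [14, 15].

## 3 Preliminaries

This section fixes the model and defines the depth of a dead end. Unmarked norms are maximum norms.

**NARX rollouts.** Inputs and outputs lie in $[-1,1]$. As in [1], the regressor is
$$x_t=(y_{t-1},\dots,y_{t-d_y},u_t,\dots,u_{t-d_u+1}),$$
and a rollout follows the noiseless dynamics $y_t=f(x_t)$. The *score* at time $t$ is $g(x_t)$, and the step is safe if its score is nonnegative. The *history* $\xi_t\in[-1,1]^n$ is $x_t$ with $u_t$ removed, so $n=d_y+d_u-1$. We assume $d_y\ge0$, $d_u\ge2$ and $n\ge2$. We write $u_*(x)$ for the oldest input coordinate of $x$.

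**Assumption 1** (Fading memory)**.** *The map $f$ takes values in $[-1,1]$, and $|f(\mathbf y,\mathbf u)-f(\mathbf y',\mathbf u)|\le\kappa\|\mathbf y-\mathbf y'\|$ for a fixed $\kappa\in(0,1)$.*

**Smoothness.** For $s\ge1$, write $s=k+\beta$ with $k$ an integer and $\beta\in(0,1]$. The $C^s$ norm is the largest of the supremum norms of the partial derivatives of order at most $k$ and the $\beta$-Hölder constants of those of order $k$. Thus $s=1$ means Lipschitz.

**Assumption 2** (Regularity)**.** *$\|f\|_{C^s},\|g\|_{C^s}\le B$ for a fixed $B\ge1$.*

Let $\mathcal F_s$ be the set of pairs $(f,g)$ satisfying both assumptions.

**Viability and depth.** For rollouts that start at $\xi_1=\xi$, let
$$V_m(\xi)=\max_{u_1,\dots,u_m}\ \min_{1\le t\le m}g(x_t),\qquad V_\infty(\xi)=\inf_m V_m(\xi).$$
By compactness, $V_\infty(\xi)\ge0$ exactly when some infinite rollout from $\xi$ is safe. We then call $\xi$ *viable*.

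**Definition 1** (Dead-end depth)**.** *$D_\epsilon(f,g)$ is the supremum of the integers $m$ for which some nonviable history has $V_m(\xi)\ge\epsilon$. It is zero if there is no such $m$.*

Throughout, $\alpha$ is the exponent displayed in the abstract.

## 4 Constructing Deep Dead Ends

We build hard instances by making the safety function enforce a program that must halt.

**Programs.** A program has registers $v_1,\dots,v_n\in[-1,1]$, an error bound $\theta\le1$, and a finite directed graph whose start vertex has an incoming edge. Each edge carries an instruction $v_i\leftarrow Q(v)/\tau$ with $\tau\in(0,1]$.

Traversing an edge updates the registers in the order $1,\dots,n$. Register $i$ becomes $(Q(v)+z_i)/\tau$, and each other register becomes $v_j+z_j$. The *errors* $z_j$ lie in $[0,\theta]$. A *run* begins at the start vertex with all registers zero. It may choose its edges and errors freely, provided that the registers stay in $[-1,1]$. Given $\delta,\gamma\in(0,1)$, a run is *nominal* if all errors equal $\delta$ and all registers stay in $[-\gamma,\gamma]$.

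**Lemma 1** (Programs yield dead ends)**.** *Fix $s\in(1,2]$. Consider a sequence of programs with boundedly many edges, whose functions $Q$ are uniformly bounded in $C^s$ on compact sets. Suppose that $\delta\le\theta/2$, and that $\gamma^{2p}=o(\theta\delta)$ for a fixed integer $p$. Suppose also that each program has a nominal run of some length $m$ but no infinite run. Then all but finitely many of them yield a function $g$ with $(u_*,g)\in\mathcal F_s$ and $D_\epsilon(u_*,g)\ge m$, where $\epsilon\gtrsim\theta\delta$. If the $Q$ are polynomials of bounded degree, so is $g$.*

Appendix B.1 contains the proof.

**Where the exponent comes from.** The following count is informal. At precision $\epsilon$, each register holds about $1/\epsilon$ values. Errors accumulate, so each register must occasionally be rounded, and a $C^s$ constraint can round a register holding $\epsilon^{-1/s}$ values. A counter thus has $\epsilon^{-(n-1+1/s)}$ states. Between roundings, spreading its digits evenly over the registers leaves room to wait for $\epsilon^{-(1-1/s)/n}$ steps. The product is $\epsilon^{-\alpha}$ for $s\le2$.

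**Why two derivatives are the limit.** Direct rounding needs a rapidly oscillating function, which higher smoothness forbids. Lemmas 6 and 7 obtain the same effect from quadratic instructions. The run guesses the digits of a register repeatedly, and a sum of squares penalizes inconsistent guesses.

## 5 Theoretical Results

### 5.1 The Sharp Horizon

We begin with the sufficient horizon.

**Theorem 1** (Upper bound)**.** *For every $s\ge1$ there is a constant $C=C(n,s,B,\kappa)$ such that, for all $(f,g)\in\mathcal F_s$ and $\epsilon\in(0,1/2]$,*
$$D_\epsilon(f,g)\le C\,\epsilon^{-\alpha}\log^2(1/\epsilon).$$

Appendix A contains the proof. Along a rollout from a nonviable history, safe detours taken in different time blocks must stay apart, since otherwise they close a safe loop. Every block has detours that reach the input boundary, travel far, or gain a large margin. Each alternative can occur only a limited number of times.

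**Theorem 2** (Lower bound)**.** *For every $s\ge1$, every $\eta>0$ and all sufficiently small $\epsilon$, there is a function $g$ with $(u_*,g)\in\mathcal F_s$ and*
$$D_\epsilon(u_*,g)\ge\epsilon^{-\alpha+\eta}.$$
*If $s\ge2$, then $g$ can be a polynomial whose degree is bounded in terms of $n$ and $\eta$.*

Appendix B contains the proof. The dynamics $f=u_*$ are a pure delay, so the depth owes nothing to instability or model error.

**Remark 1** (Fading memory is needed)**.** *Take $f=y_{t-1}-\zeta(1+y_{t-1})$ and $g=y_{t-1}$. No history is viable, and $D_{1/2}\asymp1/\zeta$. Hence no bound is uniform as $\kappa\to1$.*

### 5.2 Consequences for Safety Certificates

The next three statements are proved in Appendix C.

**Corollary 1** (Kernel classes)**.** *Fix a squared-exponential kernel, or a Matérn kernel with $\nu>2$. Over pairs $f,g$ in the unit ball of its RKHS that satisfy Assumption 1,*
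$$\sup D_\epsilon(f,g)=\epsilon^{-\left(n-\frac12+\frac1{2n}\right)+o(1)}.$$

The exponent is $7/4$ for two stored lags and $8/3$ for three. The squared-exponential kernel has polylogarithmic information gain, yet it saves less than one half in the horizon exponent over the Lipschitz class.

**Corollary 2** (Convergence of safety values)**.** *$\sup_{(f,g)\in\mathcal F_s}\|V_m-V_\infty\|=m^{-1/\alpha+o(1)}$.*

For the last statement we use the notation of [1]. There, $\ell_t$ is an $L_\ell$-Lipschitz lower confidence bound for $g$. The states $\hat x_{t+j}$ and $\bar x_{t+j}$ are the predicted and true noiseless rollouts, and $\bar e_{t,j}$ is the error envelope. Consider the confidence event on which $g(\bar x_{t+j})\ge\ell_t(\bar x_{t+j})$ and $\|\bar x_{t+j}-\hat x_{t+j}\|_2\le\bar e_{t,j}$ for all $j\le m$ [1, Lemmas 1 and 4].

**Corollary 3** (Exclusion of all dead ends)**.** *Let $(f,g)\in\mathcal F_s$ and $m\ge C\epsilon^{-\alpha}\log^2(1/\epsilon)+2$. On the confidence event, an input whose rollout satisfies*
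$$\ell_t(\hat x_{t+j})\ge L_\ell\bar e_{t,j}+\epsilon,\qquad j=1,\dots,m,$$
*leads to a viable history. For $m\le\epsilon^{-\alpha+\eta}$ and small $\epsilon$, this can fail even when $f$ and $g$ are known exactly.*

## 6 Conclusion

We determined the exponent of the horizon at which finite-horizon safety with a margin implies viability in fading-memory NARX systems. It decreases from $n$ to $n-\frac12+\frac1{2n}$ as smoothness increases from one derivative to two, and it is constant afterward.

**Limitations.** The bounds match up to a factor $\epsilon^{o(1)}$. They are worst-case statements: the hard instance depends on $\epsilon$, and its degree grows as $\eta\to0$. We treat noiseless rollouts with one scalar input in an interval, one safety function, and $d_u\ge2$. Corollary 3 guarantees that a safe continuation exists, but later rounds may be unable to certify it with the same margin.

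## References

[1] H. Park, W. Jung, D. Yoon, S. Hong, K. Lee, and K. Lee. Safe active learning with future viability guarantees in time-series models. *NeurIPS*, 2026.

[2] C. Zimmer, M. Meister, and D. Nguyen-Tuong. Safe active learning for time-series modeling with Gaussian processes. *NeurIPS*, 2018.

[3] G. Thomas, Y. Luo, and T. Ma. Safe reinforcement learning by imagining the near future. *NeurIPS*, 2021.

[4] S. Theiler and Y. Kantaros. Pick two: Soundness, depth, and contraction in learned Hamilton–Jacobi safety values. arXiv:2612.35355, 2026.

[5] P. Saint-Pierre. Approximation of the viability kernel. *Applied Mathematics and Optimization*, 29, 1994.

[6] Z. Wang and Z. Zhang. Monotone viability learning for offline safe reinforcement learning. arXiv:2611.07616, 2026.

[7] E. G. Gilbert and K. T. Tan. Linear systems with state and control constraints: The theory and application of maximal output admissible sets. *IEEE Transactions on Automatic Control*, 36, 1991.

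[8] A. Boccia, L. Grüne, and K. Worthmann. Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Systems & Control Letters*, 72, 2014.

[9] M. Braverman, C. Rojas, and J. Schneider. Tight space-noise tradeoffs in computing the ergodic measure. arXiv:1508.05372, 2015.

[10] M. Blanc and O. Bournez. Measuring robustness of dynamical systems. Relating time and space to length and precision. arXiv:2301.12723, 2023.

[11] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[12] D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *ACM National Conference*, 1968.

[13] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: Catalytic space. *STOC*, 2014.

[14] P. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

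[15] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63, 2001.

[16] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

## A Proof for Theorem 1

*Proof of Theorem 1.* We may assume that $s\le2$, after changing $B$, and that $\epsilon$ is small. Fix a *reference* rollout of length $m$ from a nonviable history, with all scores at least $\epsilon$. Take $L$ and $J=O(\log(1/\epsilon))$ from Lemma 2, and put
$$\Lambda=\lceil\epsilon^{-(1-1/s)/n}\rceil,\qquad T=J^2(\Lambda+1).$$
Divide time into blocks of length $T+J$, discarding an incomplete last block. Since $\alpha=n-1+1/s+(1-1/s)/n$, it suffices to show that there are $O(\epsilon^{-(n-1+1/s)})$ blocks.

A *detour* of a block is a length-$m$ rollout from the same initial history, with all scores at least $\epsilon/2$, whose inputs differ from the reference only at the first $T$ times of the block. A *$\varrho$-anchor* of the block is a history $\xi'_t$ of a detour such that $t$ is among the first $T+1$ times of the block and the detour's scores at $t,\dots,t+J-1$ are at least $4L\varrho$.

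Every detour history at such a time is a $\varrho_0$-anchor, where $\varrho_0=\epsilon/(8L)$. By Lemma 3, $\varrho$-anchors of different blocks are more than $\varrho$ apart. The reference is a detour of every block, so there are $O(\epsilon^{-n})$ blocks. This settles $s=1$.

Let $s>1$ and fix a block. Let $A\in\mathbb R^{(T+J)\times T}$ be the linearization of its scores with respect to its first $T$ inputs. Choose $r\asymp\epsilon^{1/s}$ so that the remainder in Lemma 2(b) is at most $\epsilon/4$ for perturbations of norm at most $r$. Split the first $T$ times into $J(\Lambda+1)$ groups of $J$ consecutive times.

If $A$ has a kernel, choose $v$ in it with $\|v\|=4r/\epsilon$. Otherwise, Lemma 4 gives $v$ with $Av\ge-1$ everywhere and $Av\ge\Lambda$ on one group. Perturb the inputs by $\tau v$, and increase $\tau$ from zero until one of the following holds:

1. One of the $T$ inputs equals $\pm1$.
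2. $\|\tau v\|=r$.
3. $\tau=\epsilon/4$.

The *type* of the block is the first listed condition that holds at that point. Every perturbation up to that point is a detour. Indeed, its scores in the block are at least $\epsilon-\epsilon/4-\epsilon/4$, and its later scores are at least $\epsilon-L\epsilon^2$. Because $d_u\ge2$, each input is a coordinate of the next history.

A block of type 1 has a $\varrho_0$-anchor on the boundary of $[-1,1]^n$. There are $O(\epsilon^{-(n-1)})$ such blocks.

In a block of type 2, one input sweeps an interval of length $r$. This gives at least $r/\varrho_0$ anchors at mutual distance at least $\varrho_0$. There are $O(\epsilon^{1-n}/r)=O(\epsilon^{-(n-1+1/s)})$ such blocks.

In a block of type 3, the vector $v$ came from Lemma 4, so one group has scores at least $\Lambda\epsilon/4$. The block therefore has a $\Lambda\epsilon/(16L)$-anchor. There are $O((\Lambda\epsilon)^{-n})=O(\epsilon^{-(n-1+1/s)})$ such blocks. □

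### A.1 Auxiliary lemmas for Theorem 1

**Lemma 2** (Forgetting and linearization)**.** *There are a constant $L$ and a positive integer $J=O(\log(1/\epsilon))$ with the following properties.*

*(a) Two rollouts from $\xi$ and $\xi'$ with the same inputs have scores within $L\|\xi-\xi'\|$ at all times. After $J$ or more steps, their histories are within $\epsilon^2$.*

*(b) Let $1<s\le2$ and fix a rollout. Perturbing its inputs by $v$, within $[-1,1]$, changes each score by a linear function of $v$ plus $O(\|v\|^s)$, uniformly in time.*

*Proof.* (a) After $d_u-1$ steps the input lags agree, and the distance has grown by at most a constant factor. From then on, each output difference is at most $\kappa$ times the largest of the previous $d_y$ differences. The distance therefore decays geometrically.

(b) The output changes $\Delta y$ satisfy $\|\Delta y\|\le\kappa\|\Delta y\|+O(\|v\|)$, so they are $O(\|v\|)$. Let $e$ be their difference from the solution of the linearized recursion. Assumption 1 gives $\|\nabla_{\mathbf y}f\|_1\le\kappa$, so Taylor's theorem gives $\|e\|\le\kappa\|e\|+O(\|v\|^s)$. Expanding $g$ proves the claim. □

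**Lemma 3** (Anchors are separated)**.** *If $\varrho\ge\epsilon^2$, then $\varrho$-anchors of different blocks are more than $\varrho$ apart.*

*Proof.* Suppose that anchors $\xi'_t$ and $\xi''_{t'}$ of an earlier and a later block are within $\varrho$. Let $W$ be the input sequence that follows the first detour from time $t$ to the end of its block, and then follows the second detour through time $t'-1$.

Apply $W$ from any history within $2\varrho$ of $\xi'_t$. The first $J$ scores are at least $4L\varrho-2L\varrho$. For the rest of the block, the rollout is within $\epsilon^2$ of the first detour. The last $J$ inputs of that block are common to both detours, so afterward the rollout is within $\epsilon^2$ of the second detour. All these later scores are at least $\epsilon/2-L\epsilon^2\ge0$.

The rollout ends within $\epsilon^2+\varrho\le2\varrho$ of $\xi'_t$. Following the first detour to $\xi'_t$ and then repeating $W$ is thus safe forever, which contradicts nonviability. □

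**Lemma 4** (Concentrating the margin)**.** *Let $A\in\mathbb R^{(T+J)\times T}$ be injective, and fix $J(\Lambda+1)$ disjoint groups of rows. There is a vector $v$ with $Av\ge-1$ on all rows and $Av\ge\Lambda$ on some group.*

*Proof.* Suppose not. For each group $G$, Farkas' lemma gives a probability vector $\psi_G\in\ker A^\top$ with $\Lambda\psi_G(G)>1-\psi_G(G)$, that is, $\psi_G(G)>1/(\Lambda+1)$. The matrix $P=(\psi_G(G'))_{G,G'}$ then has trace greater than $J$. Its rank is at most $\dim\ker A^\top=J$. It is substochastic, so its eigenvalues have modulus at most one. Its trace is therefore at most $J$, a contradiction. □

## B Proof for Theorem 2

*Proof of Theorem 2.* It suffices to treat $1<s\le2$, with polynomial instructions when $s=2$. After scaling $g$ by a constant, the case $s>2$ follows directly, and the case $s=1$ follows by continuity of $\alpha$.

**Parameters.** Fix a large integer $M$, and let an integer $\Gamma$ tend to infinity. Implied constants may depend on $n$, $s$ and $M$. Put
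$$K=\Gamma^M,\quad\gamma=1/\Gamma,\quad R=K/\Gamma^2,\quad N=2^{M+1},\quad w_j=K^{-2-j},\quad w=w_M/N,$$
$$h=w^s/K,\qquad\lambda=h/w,\qquad\theta=K^{-4},\qquad\delta=hK^{-5}.$$
Let $T$ be the largest odd integer with $\lambda T^n\le K^{-2}$. Then $T^n\gtrsim K^{(s-1)M-1}$, and we take $M$ large enough that $T\ge2K$. Every loop below may be repeated any number of times, at the choice of the run.

**Digits and the key.** Each register holds a digit at scale $h$, called its *tail*. There are also $n-1$ *heads* and $n-1$ *bodies*. At the start of a round, register $i<n$ holds head $i$ at scale $\lambda T^{n-1}$ and body $i$ at scale $\lambda$. Register $n$ holds only its tail.

We read the digits of any real register value from its largest scale downward: divide by the scale, round to the nearest integer with ties upward, subtract that multiple of the scale, and continue. A register that has been temporarily magnified is read in its original units. The *key* is the integer vector
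$$\Big(\mathrm{head}_{n-1},\dots,\mathrm{head}_1,\ \mathrm{body}_1,\dots,\mathrm{body}_{n-1},\ \sum_{i\le n}\mathrm{tail}_i,\ \mathrm{tail}_1,\dots,\mathrm{tail}_{n-1}\Big),$$
ordered lexicographically.

In every layout used below, digits at larger scales in a register come earlier in the key. Hence **raising a register never lowers the key**. In particular, errors never lower it. Also, adding a multiple of a register's largest scale changes only its top digit.

**Tests.** To *test* a register at scale $\sigma$, divide it by $\sigma/4$ and then multiply it back. The net effect is a nonnegative error of size $O(\theta)$, or $O(\delta)$ in a nominal run. A run can pass only if the register has magnitude at most $\sigma/4$ at that moment. A nominal run passes if the magnitude is at most $\gamma\sigma/8$.

**Moves.** A *move* from register $i$ at scale $\sigma$ to register $i'$ at scale $\sigma'$ has three steps.

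1. Test $v_{i'}$ at scale $\sigma'$.
2. For each $k\ge0$ with $K^k\max\{\sigma,\sigma'\}\le1$, run a loop that subtracts $K^k\sigma$ from $v_i$ and adds $K^k\sigma'$ to $v_{i'}$.
3. Test $v_i$ at scale $\sigma$.

There are $O(1)$ loops, and each terminates because it raises $v_{i'}$. Additions commute, so we may place each register's errors before or after the move, according to whether they precede or follow its test. What remains is an exact operation
$$(q\sigma+e,\ e')\mapsto(e,\ q\sigma'+e'),\qquad q\in\mathbb Z,\quad|e|\le\sigma/4,\quad|e'|\le\sigma'/4.$$
It transfers the top digit and preserves the others. With $\sigma=\sigma'=\lambda$, it transfers a head and a body together; since $T$ is odd, both are determined by $q$. Thus moves never lower the key.

**The counter.** A *nominal configuration* has heads in $[0,T/K]$, bodies in $[0,T^{n-1}/K]$, and
$$\mathrm{tail}_i=\sum_{j=1}^Mr_{ij}w_j/w.$$
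Here the integers $r_{ij}$ for $i<n$, and the sums $S_j=\sum_{i\le n}r_{ij}$, all lie in $[0,R)$. In particular, $|r_{nj}|\le nR$.

List these configurations lexicographically by the heads and bodies in key order, then by $S_1,\dots,S_M$, and then by $r_{11},r_{12},\dots,r_{n-1,M}$. The list begins at zero, and its keys increase because $R\le K$. Consecutive configurations differ by one of $2(n-1)+nM$ digit vectors, which we call *increments*.

**The program.** The program repeats the following round.

1. Choose an increment and remember it in the control graph. Add its head components.
2. For $i=1,\dots,n-1$, move head $i$ to register $n$ at scale $\lambda T^{i-1}$. Add the body components of the increment. Multiply all registers by $T$, run a *waiting loop* that adds $\delta$ to $v_1$, and divide all registers by $T$. Move the heads back in reverse order.
3. For $i=1,\dots,n$, do the following. If $i<n$, move head $i$ and body $i$ together to register $n$. Add the increment's component for tail $i$, and *clean* register $i$. Move back any digits that were moved.

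To clean register $i$, divide it by $\lambda$ and call the result $b$, so that its tail is $b/w$ rounded. Optionally subtract $K^{-2}w$. Run the barrier routine of Lemma 5 on $b$ and another register $c$. Then multiply $b$ by $\lambda$.

This program has $O(1)$ edges, and its functions $Q$ are uniformly bounded in $C^s$ on compact sets.

**There is no infinite run.** We first show that cleaning never lowers the key. Let $q$ be the tail before cleaning, and take $\beta$ and $k$ from Lemma 5. Then $\beta/w\ge q-3/4$. Let $\chi=1$ if $\beta/w<q-1/2$, and $\chi=0$ otherwise. The final tail is at least $q-\chi-k$.

If $\chi+k=0$, there is nothing to prove. Otherwise, $\operatorname{dist}(\beta/w,\mathbb Z)\ge\chi/4$, so $c$ rises by at least
$$\frac{Kh}{16N}\Big(\frac\chi{16}+k^2\Big)\ge(\chi+k+1)h.$$
If a head or body in $c$ changes, the key rises. If none does, the tail of $c$ rises by at least $\chi+k+1$, so the sum of the tails rises.

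Each component of the increment is added while its digit is on top. The change in the key over a round is therefore the positive vector given by the increment, plus a sum of lexicographically nonnegative vectors. So every completed round raises the key. All loops terminate, and the key takes finitely many values at the starts of rounds. Hence every run is finite.

**There is a long nominal run.** Go through the nominal configurations in order, with $T$ waiting iterations per round. Perform each move in $O(K)$ steps, using the base-$K$ expansion of $q$.

The *offset* of a register is its value minus the value of its intended digits. In one round, offsets grow by $O(K^{-3}h)$, from three sources:

- The $O(K^2)$ instructions outside the waiting loop contribute $O(\delta)$ each.
- The $T$ waiting iterations contribute $O(\delta/T)$ each.
- Each barrier contributes $O(K^{-3}h)$.

Take the optional subtraction exactly when the offset is at least $K^{-2}h$. By induction, offsets stay in $[0,2K^{-2}h]$, as Lemma 5 requires.

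Every register tested at scale $\sigma$ during a move has magnitude $O(\sigma/K)$, so it passes. Outside tests and barriers, all registers are $O(K^{-2})$, even when magnified. The run is therefore nominal. Since $R^M=K^{M-2}$ and $s\alpha=n+(s-1)(n-1+1/n)$, its length satisfies
$$m\gtrsim T\,(T^n/K^2)^{n-1}R^{nM}\gtrsim K^{s\alpha M-5n}.$$

Finally, $\theta\delta\gtrsim K^{-sM-14}$, so Lemma 1 applies with $p=M(M+8)$. It gives depth at least a constant times $K^{s\alpha M-5n}$, at a margin equal to a constant times $K^{-sM-14}$. Given $\epsilon$, take the largest $\Gamma$ for which this margin is at least $\epsilon$. The ratio $(s\alpha M-5n)/(sM+14)$ exceeds $\alpha-\eta$ for large $M$, which proves the theorem. □

### B.1 Auxiliary lemmas for Theorem 2

*Proof of Lemma 1.* With $f=u_*$, the regressor is a permutation of the last $n+1$ inputs, and the initial history supplies the first $n$ of them.

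Subdivide each edge into $n$ edges, one for each register update. Give the new edges markers $\mu_e\in[-1/2,1/2]$ at mutual distance at least $3\omega$, where $\omega\in(0,1/2)$ is a constant. An update along $e$ that writes the value $v$ is encoded by the input $\mu_e+\omega v$.

For each path $\pi$ of $n+1$ edges, let $\mu_\pi$ be its vector of markers, and put $\nu_\pi(x)=(x-\mu_\pi)/\omega$. The first $n$ coordinates of $\nu_\pi$ are the current registers in cyclic order. The last is the new value $v'$. The error of the last update is thus a function $z_\pi(x)$ of the form $\tau v'-Q(v)$. Define
$$d_\pi=\|\nu_\pi\|_2^{2p},\qquad g=\sum_\pi\big(z_\pi(\theta-z_\pi)-d_\pi\big)\prod_{\pi'\ne\pi}d_{\pi'}.$$

The products are nonnegative and never all zero. Hence $g(x)\ge0$ implies $z_\pi(\theta-z_\pi)\ge d_\pi$ for some $\pi$. For this path, $z_\pi\in[0,\theta]$ and $\|\nu_\pi\|\le1$. The marker intervals are disjoint, so consecutive safe regressors decode consistently. Start from a history that encodes arrival at the start vertex with zero registers. Every safe rollout then decodes to a run, so this history is not viable.

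Along a nominal run, the correct path has $z_\pi(\theta-z_\pi)\ge\theta\delta/2$ and $d_\pi=O(\gamma^{2p})$, while every other path has $d_{\pi'}\ge1$. Each other summand contains the factor $d_\pi$ and is otherwise bounded. Thus $g\ge\theta\delta/2-O(\gamma^{2p})\ge\theta\delta/4$. Dividing $g$ by a constant gives $\|g\|_{C^s}\le1$. □

**Lemma 5** (Barrier routine)**.** *There is a routine on two registers $b,c$ with $O(1)$ edges and no infinite execution. It changes other registers only through errors, and its instructions are polynomials of degree at most two if $s=2$. It has the following properties.*

*(a) Every completed execution has a real $\beta\ge b_{\rm start}$ and an integer $k\ge0$ such that*
$$b_{\rm end}\ge\beta-kw,\qquad c_{\rm end}-c_{\rm start}\ge\frac{w^s}{16N}\big(\operatorname{dist}(\beta/w,\mathbb Z)^2+k^2\big).$$

*(b) Suppose that all registers are $O(K^{-2})$ and that $b_{\rm start}=\sum_{j=1}^Mr_jw_j+e$, with integers $|r_j|\le nR$ and $|e|\le2K^{-2}w$. Then there is a nominal execution of length $O(K^2)$ that changes $b$ only through errors and raises $c$ by $O(K^{-3}h)$.*

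*Proof.* For $s<2$, use the single instruction $c\leftarrow c+w^s\sin^2(\pi b/w)$. The added function has first derivative $O(w^{s-1})$ and second derivative $O(w^{s-2})$, so its $C^s$ norm is bounded. Part (a) holds with $k=0$ and $\beta$ the value of $b$ that is read. In part (b), the increase is $O(K^{-4}w^s)=O(K^{-3}h)$.

For $s=2$, define the *level* $j(t)$ of a positive integer $t$ by requiring that $t$ be an odd multiple of $2^{j(t)-1}$. The routine is as follows.

1. Add $-3Nb$ to $c$.
2. For $t=1,\dots,N$, add $b^2$ to $c$. Then, unless $t\in\{N/2,N\}$, run Lemma 7 at level $j(t)$, and call its choice $a_t$.
3. Add $3Nb$ to $c$.

Let $b_1=\beta$ be the value read in step 1. Put $a_{N/2}=0$ and $b_{t+1}=b_t-2a_t$. The values read in steps 2 and 3 are $b_t+\zeta_t$ and $b_N+\zeta$, where the accumulated errors satisfy $0\le\zeta_t\le\zeta=O(K^2\theta)$. The terms $6Na_t$ from Lemma 7 cancel $3N(b_N-b_1)$. Apart from its own errors, $c$ therefore changes by
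$$\sum_t(b_t+\zeta_t)^2-\sum_t2^{j(t)}a_t^2+3N\zeta.$$
Since $|b_t+\zeta_t|\le1$ and $\zeta\le1$, we have $|(b_t+\zeta_t)^2-b_t^2|\le3\zeta$. The change thus lies in $[E,E+6N\zeta]$, with $E$ as in Lemma 6.

Part (a) follows from that lemma with $k=|b_N-b_1|/w$. For part (b), use its alternating choices. Then $E=O(K^{-4}w^2)$ and $\zeta=O(K^2\delta)$, and both are $O(K^{-3}h)$. □

**Lemma 6** (A sum of squares that detects a lattice)**.** *Let $b_{t+1}=b_t-2a_t$ for $1\le t<N$, where $a_{N/2}=0$, $a_t\in w_{j(t)}\mathbb Z$ and $|a_t|\le w_{j(t)-1}/(4N)$. Then*
$$E:=\sum_{t\le N}b_t^2-\sum_{t<N}2^{j(t)}a_t^2\ \ge\ \operatorname{dist}(b_1,w\mathbb Z)^2+\frac{(b_N-b_1)^2}{16N}.$$
*If $b_1=\sum_{j=1}^Mr_jw_j+e$, and the $a_t$ of each level $j\le M$ are alternately $r_jw_j$ and $-r_jw_j$, then $b_N=b_1$ and $E=Ne^2$.*

*Proof.* Let $t<N$ have level $j$, and put $k=2^{j-1}$. Half the difference between the means of $b$ over $(t-k,t]$ and $(t,t+k]$ equals $a_t+\phi_t$, where
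$$\phi_t=\sum_{0<|t'-t|<k}\Big(1-\frac{|t'-t|}k\Big)a_{t'}.$$
Let $\bar b$ be the mean of all the $b_t$. Parseval's identity for the Haar basis gives
$$E=N\bar b^2+\sum_{t<N}2^{j(t)}\phi_t(\phi_t+2a_t).$$
Every $t'$ in the sum defining $\phi_t$ has level below $j$, so $\phi_t\in N^{-1}w_{j-1}\mathbb Z$. Hence either $\phi_t=0$ or $|2a_t|\le|\phi_t|/2$. Also, $\bar b=b_1-2\sum_t(1-t/N)a_t$ lies in $b_1+w\mathbb Z$. It follows that
$$E\ge\operatorname{dist}(b_1,w\mathbb Z)^2+\sum_t\phi_t^2.$$

For $j\ge2$, the only indices of level $j-1$ in $\phi_t$ are $t\pm k/2$. Thus $\phi_t$ is congruent to $\frac12(a_{t-k/2}+a_{t+k/2})$ modulo $N^{-1}w_{j-2}$. This half-sum has magnitude at most a quarter of the modulus, so its magnitude is at most $|\phi_t|$. The pairs $t\pm k/2$ partition the indices other than $N/2$. Therefore $|b_N-b_1|\le4\sum_t|\phi_t|$, and the Cauchy–Schwarz inequality proves the bound.

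For the alternating choices, $b_t=e+\sum_j\pm r_jw_j$. The signs follow the reflected Gray code and take every pattern twice. Hence $\sum_tb_t^2=Ne^2+N\sum_jr_j^2w_j^2$. Each level $j\le M$ occurs $N/2^j$ times, which is even. This gives $E=Ne^2$ and $b_N=b_1$. □

**Lemma 7** (Guessing and squaring a digit)**.** *For $1\le j\le M$, there is a routine with $O(1)$ affine instructions whose executions have length $O(K^2)$. Up to errors, a completed execution adds $-2a$ to $b$ and $6Na-2^ja^2$ to $c$, for some $a\in w_j\mathbb Z$ with $|a|\le w_{j-1}/(4N)$. If all registers are $O(K^{-2})$, every such $a$ with $|a|\le nRw_j$ is produced by a nominal execution.*

*Proof.* Put $\varrho=8N/K$. All tests are at scale $\varrho$. The routine chooses a sign $\pm$ and proceeds as follows.

1. Test $b$ and $c$.
2. Add $\varrho$ to $b$ in a loop, say $r$ times.
3. Make any number of passes through these three steps.
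   - Add $-\varrho\mp2w_j$ to $b$, and add $\pm6Nw_j-2^jw_j^2$ to $c$.
   - In a loop, add $-\varrho$ to $b$ and $\varrho-2^jw_j^2$ to $c$. Then test $b$.
   - In a loop, add $\varrho$ to $b$ and $-\varrho-2^jw_j^2$ to $c$. Then test $c$.
4. Test $b$.

The registers are bounded, so $r\le2/\varrho=K/(4N)$, and each inner loop has at most $K$ iterations. Call the net number of copies of $\varrho$ added to a register its *count*. Through the first $K$ passes, all other additions and errors total $O(K^{-2})=o(\varrho)$. In view of step 1, a later test can therefore succeed only when the tested count is zero.

A pass that begins with counts $(k,0)$ can thus be completed only if $k\ge1$ and both loops run exactly $k-1$ times. It ends with counts $(k-1,0)$, and it adds $-2^jw_j^2$ to $c$ exactly $2k-1$ times. At most $r<K$ passes can be completed, and step 4 requires exactly $r$. Since $\sum_{k=1}^r(2k-1)=r^2$, the net effect is as claimed, with $a=\pm rw_j$.

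If $r\le nR$, then $r\varrho=O(\gamma^2)$. Each tested value in a nominal execution is $O(K^{-2})=o(\gamma\varrho)$. The registers therefore stay in $[-\gamma,\gamma]$. □

## C Proofs of the Corollaries

*Proof of Corollary 1.* Both kernels are four times continuously differentiable, so their unit balls are bounded in $C^2$ [16, §4.3]. Theorem 1 gives the upper bound.

The Gaussian spectral density is at most a constant times the Matérn one, so the squared-exponential RKHS embeds continuously in the Matérn RKHS. It suffices to prove the lower bound for the former. Let $l$ be its length scale, and put $G(x)=\exp(-\|x\|_2^2/(2l^2))$. In multi-index notation, the squared RKHS norm of $G\sum_ac_ax^a$ is $\sum_aa!\,l^{2|a|}c_a^2$ [16, §4.4].

Take the polynomial $g_0$ from Theorem 2 at margin $\epsilon_0$. Its degree and its norm are bounded, so its coefficients are bounded. Put $J=\lceil\log(1/\epsilon_0)\rceil$ and
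$$\phi=u_*\,G\sum_{k=0}^J\frac{(\|x\|_2^2/(2l^2))^k}{k!}.$$
For small $\epsilon_0$, the function $\phi-u_*$ and its gradient are at most $\epsilon_0^2$ on the cube. Since $\binom{2i}i\le4^i$, each of the $O(J^{n+1})$ monomials contributes at most $l^2(2J+1)$ to the squared RKHS norm of $\phi$. With $\rho=J^{-n-2}$, define
$$f=\rho\phi,\qquad g(\mathbf y,\mathbf u)=\rho^{1+\deg g_0}\,G(\mathbf y,\mathbf u)\,\big(g_0(\mathbf y/\rho,\mathbf u)-\epsilon_0/2\big).$$
For small $\epsilon_0$, both functions lie in the unit ball, and Assumption 1 holds.

Multiply the output coordinates of the hard initial history by $\rho$. Under any inputs, $y_t/\rho$ is within $\epsilon_0^2$ of the output of the pure delay. These errors do not accumulate, because the delayed output depends only on the inputs. The values of $g_0$ along the two rollouts therefore differ by $O(\epsilon_0^2)$. The history remains nonviable, and the long rollout keeps margin $\epsilon_0^{1+o(1)}$. Take $\epsilon_0=\epsilon^{1-\eta}$ and let $\eta\to0$. □

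*Proof of Corollary 2.* Suppose that $V_m(\xi)-V_\infty(\xi)\ge2\epsilon$ with $\epsilon\le1/2$. For the safety function $g-V_\infty(\xi)-\epsilon$, whose norm is at most $2B$, the history $\xi$ is nonviable and has $m$-step margin at least $\epsilon$. Theorem 1 gives $m=O(\epsilon^{-\alpha}\log^2(1/\epsilon))$, which is the upper bound. Theorem 2 supplies histories with $V_m\ge\epsilon$ and $V_\infty<0$ whenever $m\le\epsilon^{-\alpha+\eta}$, which is the lower bound. □

*Proof of Corollary 3.* On the confidence event,
$$g(\bar x_{t+j})\ge\ell_t(\hat x_{t+j})-L_\ell\bar e_{t,j}\ge\epsilon,\qquad j=1,\dots,m.$$
The history after the first input thus has $V_{m-1}\ge\epsilon$. Since $m-1>D_\epsilon(f,g)$, it is viable.

For the converse, exact knowledge gives $\ell_t=g$ and $\bar e_{t,j}=0$. The long rollout of Theorem 2 then passes the certificate, although none of its histories is viable. □
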